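\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\NPRR}{\texttt{NPRR}}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ical}{\mathcal I}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{Private confidence intervals of Gaussian length\\ at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
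This paper constructs nonasymptotic confidence intervals for the mean of $[0,1]$-valued data under local differential privacy, where user $i$ has budget $\eps_i$. Write $r_i=\tanh(\eps_i/2)$ and let $\bar r$ be the average of the $r_i$. With error probability $\alpha$ in each tail, the private Hoeffding interval of Waudby-Smith, Wu and Ramdas has length $\sqrt{2\log(1/\alpha)/(n\bar r^2)}$. From the same one-bit reports we obtain a randomized interval whose length never exceeds $z_\alpha/\sqrt{\sum_i r_i^2}$, where $z_\alpha$ is the Gaussian quantile. There is no remainder term and no condition on $n$. The result holds for arbitrary budgets when $\alpha\le0.025$, and for equal budgets whenever $z_\alpha\ge1$, a threshold that cannot be lowered. A lower bound for all interactive protocols matches it up to $\lceil1+z_\alpha^2\rceil$ additional users, which is five users at $95\%$ confidence. The main tool is a Gaussian bound on the error of testing between two product distributions.
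\end{abstract}

\section{Introduction}

An analyst planning a private survey has to decide how many people to ask. The normal approximation gives an answer, but no guarantee at any particular sample size. Hoeffding's inequality gives a guarantee, but at $95\%$ confidence it asks for $1.92$ times as many respondents. The gap can be much larger when respondents choose different privacy levels. We show that the number suggested by the normal approximation is sufficient, provided that the interval is built appropriately, and that no private protocol can manage with appreciably fewer.

\subsection{Background I: Local Privacy and Randomized Response}

Let $X_1,\dots,X_n$ be independent and $[0,1]$-valued, with common mean $\mu^\star$ and otherwise arbitrary distributions. User $i$ holds $X_i$ and has a budget $\eps_i\in(0,\infty)$, fixed before data collection. A report $Z_i$ is $\eps_i$-locally differentially private (LDP) if changing $X_i$ changes its density by a factor of at most $e^{\eps_i}$. We use nonparametric randomized response (\NPRR{}) \cite{WWR} with binary output, a mechanism that goes back to \cite{Warner,Ding}:
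\begin{equation}\label{eq:nprr}
 Z_i\mid X_i\sim\mathrm{Bernoulli}\Big(r_iX_i+\frac{1-r_i}{2}\Big),\qquad r_i:=\frac{e^{\eps_i}-1}{e^{\eps_i}+1}.
\end{equation}
Throughout, $V:=\sum_ir_i^2$, $\bar r:=\frac1n\sum_ir_i$ and $r_{\max}:=\max_ir_i$. We write $\varphi$ and $\Pb$ for the standard normal density and upper tail, and define $z_\alpha$ by $\Pb(z_\alpha)=\alpha$.

\subsection{Background II: The Private Hoeffding Interval}

Waudby-Smith, Wu and Ramdas \cite[Theorem 4, \texttt{NPRR-H}]{WWR} prove that the debiased average $\widehat\mu_n$ of the reports satisfies
\begin{equation}\label{eq:source}
 \PP\bigg(\mu^\star<\widehat\mu_n-\frac{\sqrt{2\log(1/\alpha)}}{2\sqrt{n\bar r^2}}\bigg)\le\alpha,
\end{equation}
and the other tail follows by symmetry. They observe that the rate is optimal for equal budgets and leave optimality for unequal budgets open.

\subsection{Contributions and Outline}

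We prove three results.
\begin{enumerate}
\item[(a)] If the marginal total variation distances between two product laws have Euclidean norm $z\ge1$, then the laws can be told apart with errors at most $\Pb(z)$ (Section~\ref{sec:test}).
\item[(b)] With a different estimator, $\sqrt{2\log(1/\alpha)}$ in \eqref{eq:source} can be lowered to $z_\alpha$ and $n\bar r^2$ can be raised to $V$, for every $n$ (Section~\ref{sec:main}). This is our main theorem.
\item[(c)] No private protocol, however interactive, can raise $V$ beyond $V+(1+z_\alpha^2)r_{\max}^2$ (Section~\ref{sec:lower}).
\end{enumerate}
Section~\ref{sec:illustration} converts these bounds into sample sizes, and Section~\ref{sec:summary} examines the hypotheses. All proofs are in the appendix.

\subsection{Related Work}

Minimax rates under LDP are developed in \cite{DJW}. For unequal budgets the closest work is that of Aliakbarpour et al.\ \cite{AFRS}. Following the in-expectation bounds of \cite{Fallah}, they show that the optimal high-probability error has order $(\log(1/\alpha)/\sum_i\eps_i^2)^{1/2}$ when all $\eps_i\le1$; see also \cite{Bongole}. These bounds match up to universal constants. Weighting report $i$ by $r_i$, as in \cite{AFRS}, and applying Hoeffding's inequality gives length $\sqrt{2\log(1/\alpha)/V}$. So the quantity $V$ is not new. What we add is the Gaussian quantile at finite $n$, together with a lower bound that matches up to an additive number of users.

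Without privacy, Hoeffding's inequality has many refinements, such as \cite{Bentkus}, and several finite-sample intervals attain the Gaussian length as $n\to\infty$ \cite{RW,AM,Ming,MR}. Their agreement with the Gaussian length is asymptotic or carries a remainder. Shortest fixed-width binomial intervals can be computed numerically \cite{Push}. For equal budgets our procedure reduces to the randomized binomial interval of Stevens \cite{Stevens}, and in that case our contribution is the bound on its length. The use of the likelihood ratio between $c-\delta$ and $c+\delta$ to build intervals of fixed length comes from Huber \cite{Huber}.

Kontorovich \cite{Kont} bounds the total variation distance between products from below by a constant times the truncated Euclidean norm of the marginal distances. Characterizations up to constants appear in \cite{Smirnov,AKVZ}. Our proof of (a) starts from the same identity as \cite{Kont}, then borrows the combination of a Fourier representation and H\"older's inequality from Haagerup \cite{Haagerup}. Our proof of (c) uses the reduction to randomized response of Kairouz, Oh and Viswanath \cite{KOV}, followed by a weighted relative of Slud's inequality \cite{Slud}.

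\section{A Gaussian Bound for Testing Two Products}\label{sec:test}

Let $P^-$ and $P^+$ be product laws on $\{-1,1\}^n$ whose $i$th coordinates have means $m_i-a_i$ and $m_i+a_i$ in $(-1,1)$, with $a_i>0$. The $i$th marginals are then at total variation distance $a_i$. Put $\Lambda:=\frac12\log(P^+/P^-)$. A \emph{threshold test at $k\in\RR$} is a function
\[
 \phi=\mathbf 1\{\Lambda>k\}+u\,\mathbf 1\{\Lambda=k\},\qquad u\in[0,1].
\]
We write $P\phi$ for its expectation under $P$.

\begin{theorem}[Gaussian testing bound]\label{thm:test}
If $z:=(\sum_ia_i^2)^{1/2}\ge1$, then every threshold test at $k$ satisfies
\begin{equation}\label{eq:test}
 e^{k}P^-\phi+e^{-k}P^+(1-\phi)\le2\Pb(z).
\end{equation}
In particular, at least one of its two errors is at most $\Pb(z)$.
\end{theorem}

The proof is in Section~\ref{pf:test}. Notice that the Cram\'er--Chernoff method gives $e^{-z^2/2}$ on the right of \eqref{eq:test}. That loss is the source of the factor $\sqrt{2\log(1/\alpha)}$ in \eqref{eq:source}.

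\section{Private CIs of Gaussian Length}

\subsection{What Do We Ask of an Interval?}

\begin{definition}
A possibly randomized interval $[L,U]$ is \emph{$\alpha$-valid} if $\PP(\mu^\star<L)\le\alpha$ and $\PP(\mu^\star>U)\le\alpha$ for all independent $[0,1]$-valued data with a common mean $\mu^\star$. It has \emph{length at most $\ell$} if $U-L\le\ell$ always.
\end{definition}

This is the type of guarantee that \eqref{eq:source} provides. An $\alpha$-valid interval is a $(1-2\alpha)$-confidence interval (CI), and each endpoint is a one-sided $(1-\alpha)$ bound.

\subsection{A Locally Private $z$-Interval via \NPRR{}}\label{sec:main}

Set $Y_i:=2Z_i-1$ and $\theta^\star:=2\mu^\star-1$. By \eqref{eq:nprr}, the vector $Y$ has law $P_{\theta^\star}$, where
\[
 P_\theta(y):=\prod_{i=1}^n\frac{1+r_i\theta y_i}{2},\qquad\theta\in[-1,1].
\]
Let $\delta:=z_\alpha/\sqrt V$. If $\delta\ge1$, we report $[0,1]$. Otherwise we proceed as follows.

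\paragraph{Ordering the outcomes.} For $|\gamma|\le1-\delta$, let $\Lambda_\gamma:=\frac12\log(P_{\gamma+\delta}/P_{\gamma-\delta})$. This is increasing in each $y_i$. It is strictly decreasing in $\gamma$, because $\log P_\theta(y)$ is strictly concave in $\theta$. Define two continuous nondecreasing functions on $\RR$ by
\begin{equation}\label{eq:path}
 \gamma(t):=\sign(t)\min\{(|t|-\log2)_+,\,1-\delta\},\qquad k(t):=t-\gamma(t).
\end{equation}
The map $t\mapsto\Lambda_{\gamma(t)}(y)-k(t)$ decreases strictly and continuously from $+\infty$ to $-\infty$. Let $T(y)$ be its zero.

\paragraph{Inverting the ordering.} Let $t=T(Y)$ be the observed value, draw $W\sim\mathrm{Unif}[0,1]$ independently, and put
\begin{gather*}
 \mathsf p(\theta):=P_\theta(T>t)+W\,P_\theta(T=t),\\
 \underline\theta:=\inf\{\theta:\mathsf p(\theta)>\alpha\},\qquad
 \overline\theta:=\sup\{\theta:\mathsf p(\theta)<1-\alpha\}.
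\end{gather*}
Here $\theta$ ranges over $[-1,1]$, with $\inf\emptyset=1$ and $\sup\emptyset=-1$. We report $L_n:=(1+\underline\theta)/2$ and $U_n:=(1+\overline\theta)/2$. These depend on the data only through the private reports.

\begin{theorem}[\texttt{NPRR-Z}]\label{thm:main}
Let $n\ge1$. Suppose that either
\begin{enumerate}
\item[(i)] the budgets are arbitrary and $\alpha\le0.025$, or
\item[(ii)] the budgets are equal and $\alpha\le\Pb(1)=0.1586\ldots$
\end{enumerate}
Then $[L_n,U_n]$ is $\alpha$-valid and
\begin{equation}\label{eq:main}
 U_n-L_n\le\frac{z_\alpha}{\sqrt{\sum_{i=1}^nr_i^2}}.
\end{equation}
Consequently its midpoint $\widetilde\mu_n$ satisfies $\PP\big(\mu^\star<\widetilde\mu_n-z_\alpha/(2\sqrt V)\big)\le\alpha$, and likewise for the other tail.
\end{theorem}

The proof is in Section~\ref{pf:main}. Since $z_\alpha<\sqrt{2\log(1/\alpha)}$ and $V\ge n\bar r^2$, the bound is strictly smaller than that of \eqref{eq:source} for every $n$ and all budgets. The ratio $V/(n\bar r^2)$ can be arbitrarily close to $n$. For unequal budgets and $0.025<\alpha\le0.14$, the interval built at level $0.025$ is still shorter than the level-$\alpha$ Hoeffding interval, because $z_{0.025}^2<2\log(1/0.14)$.

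\begin{remark}[Why this ordering?]
Theorem~\ref{thm:test} supplies a good test of $c-\delta$ against $c+\delta$ for each $c$, but an interval requires these tests to be nested. With unequal budgets there is no monotone likelihood ratio, and the optimal weights on the reports change with $c$. The path \eqref{eq:path} gives nested tests whose weights lag slightly behind the optimal ones. Most of the proof of (i) consists in showing that this lag is affordable.
\end{remark}

\begin{remark}[The non-private limit]
An $\alpha$-valid interval satisfying \eqref{eq:main} also exists when some or all $r_i$ equal $1$. Let those $r_i$ increase to $1$, and take a subsequence along which the law of $(L_n,U_n)$ given $Y=y$ converges weakly for every $y$. The error events are open and the length constraint is closed, so both guarantees pass to the limit. Thus bounded means have non-private intervals of length at most $z_\alpha/\sqrt n$ for all $n$ and all $z_\alpha\ge1$.
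\end{remark}

\subsection{A Matching Lower Bound for All Protocols}\label{sec:lower}

We now let users send any number of messages, in any adaptive order, with private and public coins. The transcript $\omega$ of such a protocol has a density of the form $\prod_if_i(\omega,x_i)$ given the data. We say that the protocol \emph{has budgets $(\eps_i)$} if $f_i(\omega,x)\le e^{\eps_i}f_i(\omega,x')$ for all $i,\omega,x,x'$, as in \cite{KOV}. This includes all sequentially interactive mechanisms with these budgets.

\begin{theorem}[Finite-sample optimality]\label{thm:lower}
Let $0<\alpha<1/2$. If a protocol with budgets $(\eps_i)$ yields an $\alpha$-valid interval of length at most $\ell<1$, then
\[
 \ell\ge\frac{z_\alpha}{\sqrt{V+(1+z_\alpha^2)\,r_{\max}^2}}.
\]
\end{theorem}

The proof is in Section~\ref{pf:lower}. In the range of Theorem~\ref{thm:main}, any length that some protocol can guarantee is therefore guaranteed by \texttt{NPRR-Z} after recruiting $\lceil1+z_\alpha^2\rceil$ more users at the largest budget. This number does not depend on $n$, $\ell$ or the budgets.

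\section{Illustration: Planning a Private Survey}\label{sec:illustration}

Suppose that we want a $95\%$ interval ($\alpha=0.025$) with a margin of five percentage points ($\ell=0.1$). The table gives the number of users obtained from each formula. ``Weighted'' refers to the length $\sqrt{2\log(1/\alpha)/V}$. In the last row, $n$ is restricted to multiples of ten.

\begin{center}
\begin{tabular}{l|rrr|r}
Budgets & \texttt{NPRR-H} & Weighted & \texttt{NPRR-Z} & Lower bound\\\hline
all $\eps_i=2$ & 1272 & 1272 & 663 & 658\\
all $\eps_i=0.5$ & 12300 & 12300 & 6405 & 6400\\
$90\%$ at $0.1$, $10\%$ at $4$ & 36920 & 7760 & 4040 & 3990
\end{tabular}
\end{center}

\noindent\textbf{Practical implications.} Nothing changes on the users' side, so the method applies to reports that have already been collected. If there are $g$ distinct budgets, then $T$ depends only on the $g$ group counts, and $\mathsf p(\theta)$ is a sum of at most $(n+1)^g$ terms. Both $T$ and the endpoints can be found by bisection. We do not give an efficient exact algorithm for large $g$.

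\section{Additional Results \& Summary}\label{sec:summary}

The appendix shows that two restrictions in Theorem~\ref{thm:main} are necessary.
\begin{itemize}
\item \S\ref{sec:threshold}: \textbf{The threshold $z_\alpha\ge1$.} For every $\alpha\in(\Pb(1),1/2)$, the length \eqref{eq:main} is unattainable by any protocol with equal budgets and large even $n$.
\item \S\ref{sec:adaptive}: \textbf{Budgets that react to earlier reports.} The bound \eqref{eq:source} allows $r_t$ to depend on $Z_1,\dots,Z_{t-1}$. In that setting Theorem~\ref{thm:main} applies with any deterministic lower bounds on the $r_t$. With the realized value of $V$, however, \eqref{eq:main} fails even if $z_\alpha$ is replaced by an arbitrarily large constant.
\end{itemize}

In summary, the best length that can be guaranteed for a bounded mean under local privacy is the Gaussian one, up to a few users. Like \eqref{eq:source}, this is a worst-case statement, and variance-adaptive intervals can be shorter on low-variance data. We have not proved \eqref{eq:main} for unequal budgets with $0.025<\alpha\le\Pb(1)$, although Theorem~\ref{thm:test} covers the underlying tests in that range.

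\begin{thebibliography}{99}\small
\bibitem{AFRS} M. Aliakbarpour, A. Fallah, S. Roy and R. Stevens. High-probability bounds for heterogeneous local differential privacy. arXiv:2510.11895, 2025.
\bibitem{AM} M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.
\bibitem{AKVZ} A. Avital, A. Kontorovich, R. Vershynin and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32, 2004.
\bibitem{Bongole} R. Bongole, A. Zamani, T. J. Oechtering and M. Skoglund. Lower bounds for Bayesian CVaR in interactive problems with local differential privacy. arXiv:2610.28153, 2026.
\bibitem{Craig} J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{MILCOM}, 1991.
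\bibitem{Ding} B. Ding, J. Kulkarni and S. Yekhanin. Collecting telemetry data privately. \emph{NeurIPS}, 2017.
\bibitem{DJW} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{Fallah} A. Fallah, A. Makhdoumi, A. Malekian and A. Ozdaglar. Optimal and differentially private data acquisition: central and local mechanisms. \emph{Oper. Res.} 72, 2024.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{Haagerup} U. Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.} 70, 1981.
\bibitem{Huber} P. J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 1968.
\bibitem{KOV} P. Kairouz, S. Oh and P. Viswanath. Secure multi-party differential privacy. \emph{NeurIPS}, 2015. See also arXiv:1407.1546.
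\bibitem{Kont} A. Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.
\bibitem{MR} D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem{RW} J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 2000.
\bibitem{Push} Shortest fixed-width confidence intervals for a bounded parameter: the Push algorithm. arXiv:2511.13694, 2025.
\bibitem{Slud} E. V. Slud. Distribution inequalities for the binomial law. \emph{Ann. Probab.} 5, 1977.
\bibitem{Smirnov} G. Smirnov. TV between Bernoulli products, up to constants. arXiv:2609.19222, 2026.
\bibitem{Stevens} W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika} 37, 1950.
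\bibitem{Warner} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60, 1965.
\bibitem{WWR} I. Waudby-Smith, Z. S. Wu and A. Ramdas. Nonparametric extensions of randomized response for private confidence sets. arXiv:2202.08728, 2022.
\end{thebibliography}

\appendix
\section{Proofs of main results}

\subsection{Prelude: Cauchy variables and H\"older's inequality}

Let $C$ be a standard Cauchy variable. We use $\EE e^{\ii Cx}=e^{-|x|}$ and Craig's formula \cite{Craig},
\begin{equation}\label{eq:craig}
 2\Pb(z)=\EE\,e^{-z^2(1+C^2)/2}\qquad(z\ge0),
\end{equation}
which can be checked by differentiating in $z$. With Jensen's inequality it gives
\begin{equation}\label{eq:power}
 2\Pb(z)\ge(2\Pb(z_0))^{z^2/z_0^2}\qquad(z\ge z_0>0).
\end{equation}
For $0<\tau<1$, define
\[
 K_\tau(t):=\frac{\tau(1+t^2)}{1+\tau^2t^2}.
\]
This is a Poisson kernel in the angle $\psi$ defined by $t=\cot(\psi/2)$:
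\begin{equation}\label{eq:poisson}
 K_\tau\big(\cot\tfrac\psi2\big)=\frac{\tau}{\sin^2\frac\psi2+\tau^2\cos^2\frac\psi2}
 =\sum_{j\in\mathbb Z}\Big(\frac{1-\tau}{1+\tau}\Big)^{|j|}e^{\ii j\psi}.
\end{equation}
For $\psi$ uniform on $(0,2\pi)$, $\cot(\psi/2)$ is standard Cauchy. Hence $\EE K_\tau(C)=1$.

Consider two laws on $\{-1,1\}$ with means $m\pm a=\tanh(b\pm h)$, where $h>0$. Their mass functions are $e^{(b\pm h)y}/(2\cosh(b\pm h))$, so half their log-likelihood ratio is $hy$ plus a constant. We call $\tau:=\tanh h$ the \emph{slope} of the pair. Put $D:=\cosh(b+h)\cosh(b-h)=\cosh^2b+\sinh^2h$. The addition formulas give
\begin{equation}\label{eq:pair}
 a=\frac{\sinh h\cosh h}{D}\le\tau,\qquad
 \tau+\frac1\tau=\frac{2}{\tanh2h}=\frac{1+a^2-m^2}{a}.
\end{equation}

\begin{lemma}\label{lem:holder}
Let $P^\pm$ be as in Section~\ref{sec:test}, with slopes $\tau_i$. Suppose that $p_i>0$ and $\EE(1-a_iK_{\tau_i}(C))^{p_i/2}\le2\alpha$ for every $i$. Then every threshold test at $k$ satisfies
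\[
 e^kP^-\phi+e^{-k}P^+(1-\phi)\le(2\alpha)^{\min\{1,\ \sum_i1/p_i\}}.
\]
\end{lemma}

\begin{proof}
The left side equals
\begin{equation}\label{eq:fourier}
 \sum_y\sqrt{P^-(y)P^+(y)}\;e^{-|\Lambda(y)-k|}=\EE\Big[e^{-\ii Ck}\prod_iH_i(C)\Big],
\end{equation}
where $H_i(t):=\sum_{y=\pm1}P_i^+(y)^{(1+\ii t)/2}P_i^-(y)^{(1-\ii t)/2}$. Dropping the index, we have
\[
 |H(t)|^2=\frac{|\cosh(b+\ii ht)|^2}{D}
 =1-a\,\frac{\sinh^2h+\sin^2(ht)}{\sinh h\cosh h}
 =1-aK_\tau\Big(\frac{\tan(ht)}{\tau}\Big).
\]
The angle $2hC$ modulo $2\pi$ has Fourier coefficients $e^{-2h|j|}=(\frac{1-\tau}{1+\tau})^{|j|}$, so its density is \eqref{eq:poisson} divided by $2\pi$. A change of variables then shows that $\tan(hC)/\tau$ is standard Cauchy. Thus $\EE|H_i(C)|^{p_i}\le2\alpha$ for each $i$.

Let $\lambda:=\min\{1,(\sum_i1/p_i)^{-1}\}$. Since $|H_i|\le1$, the quantity \eqref{eq:fourier} is at most $\EE\prod_i(|H_i(C)|^{p_i})^{\lambda/p_i}$. The exponents $\lambda/p_i$ sum to $\min\{1,\sum_i1/p_i\}$, and H\"older's inequality completes the proof.
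\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{pf:test}

We apply Lemma~\ref{lem:holder} with $p_i=z^2/a_i^2$, whose reciprocals sum to one. It suffices to show that
\begin{equation}\label{eq:one}
 \EE(1-aK_\tau(C))^{p/2}\le2\Pb(z)\qquad\text{for }z\ge1,\quad0<a\le\tau<1,\quad p=z^2/a^2.
\end{equation}
There are three steps. We dispose of $p<2$, reduce the remaining case to a beta tail, and compare that tail with the Gaussian one.

\paragraph{Step 1: The case $p<2$.} Here $a>2^{-1/2}$. By concavity, the left side of \eqref{eq:one} is at most $(1-a)^{p/2}$. The function $-\log(1-a)-2.4a^2$ is positive at $2^{-1/2}$, and it increases from there because $4.8a(1-a)<1$. Hence $(1-a)^{p/2}\le e^{-1.2z^2}$. As $e^{-1.2}<0.31<2\Pb(1)$, the claim follows from \eqref{eq:power}.

\paragraph{Step 2: Reduction to a beta tail when $p\ge2$.} Poisson kernels form a convolution semigroup. For $\tau\ge a$, the kernel \eqref{eq:poisson} is therefore an average of translates of the kernel with parameter $a$. The latter is at most $1/a$, and $x\mapsto(1-ax)^{p/2}$ is convex on $[0,1/a]$. By Jensen's inequality it suffices to treat $\tau=a$.

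Put $\rho:=a^2/(1-a^2)$, so that $1-aK_a(t)=(1+\rho(1+t^2))^{-1}$. Let $N$ be standard normal and $Q$ chi-squared with $p$ degrees of freedom, with $N,Q,C$ independent. By \eqref{eq:craig},
\begin{equation}\label{eq:beta}
 \EE(1-aK_a(C))^{p/2}=\EE e^{-\rho Q(1+C^2)/2}
 =\PP\Big(\frac{N^2}{N^2+Q}>a^2\Big)=2\int_z^\infty f_p(x)\,dx.
\end{equation}
Here $f_p$ is the density of $\sqrt p\,N/\sqrt{N^2+Q}$, namely
\[
 f_p(x)=\frac{c_p}{\sqrt{2\pi}}\Big(1-\frac{x^2}p\Big)^{p/2-1}\mathbf 1\{x^2<p\},
 \qquad c_p:=\sqrt{\frac2p}\,\frac{\Gamma(\frac{p+1}2)}{\Gamma(\frac p2)}.
\]

\paragraph{Step 3: Comparison with the Gaussian tail.} We must show that $\Delta_p(z):=\int_0^z(f_p-\varphi)\ge0$ for $z\ge1$. Note that $c_p\to1$ and
\[
 0<\log\frac{c_{p+2}}{c_p}=\frac12\log\Big(1+\frac1{p(p+2)}\Big)\le\frac1{4p}-\frac1{4(p+2)}.
\]
Telescoping gives $-1/(4p)\le\log c_p<0$. For $0\le x\le1$, all terms of the following series are nonnegative, so
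\begin{equation}\label{eq:series}
 \log\frac{f_p(x)}{\varphi(x)}=\log c_p+\sum_{j\ge1}\frac1{p^j}\Big(\frac{x^{2j}}j-\frac{x^{2j+2}}{2j+2}\Big)
 \ge\frac{4x^2-x^4-1}{4p}.
\end{equation}
The function $\varphi(x)(4x^2-x^4-1)$ is the derivative of $\varphi(x)(x^3-x)$, so it integrates to zero over $[0,1]$. Using $e^s\ge1+s$, we conclude that $\Delta_p(1)\ge0$.

The ratio $f_p/\varphi$ is less than $1$ at the origin. It has logarithmic derivative $x(2-x^2)/(p-x^2)$ on $(0,\sqrt p)$ and vanishes beyond. So $f_p-\varphi$ has sign pattern $-,+,-$ on $(0,\infty)$. Since $\Delta_p(0)=\Delta_p(\infty)=0$, the function $\Delta_p$ is negative on an initial interval and nonnegative afterwards. As $\Delta_p(1)\ge0$, it is nonnegative on $[1,\infty)$. \qed

\subsection{Two lemmas for unequal budgets}

In this subsection $\alpha\le0.025$ and $z:=z_\alpha$, so that $z^2>3.841$. Set $\beta:=0.56$. Since $0.78\times3.841>\log20$, inequality \eqref{eq:power} with $z_0=z_{0.025}$ gives
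\begin{equation}\label{eq:alpha}
 2\alpha\ge e^{-0.78z^2}=e^{-(1+\beta)z^2/2}.
\end{equation}
In \eqref{eq:one}, a coordinate is credited with information $a^2$. The first lemma credits it with more.

\begin{lemma}\label{lem:info}
For $0<a\le\tau<1$, define $\Ical(a,\tau)>0$ by
\[
 \frac1{\Ical(a,\tau)}:=\frac{1/\tau+\beta\tau}{a}-\frac{1+\beta}2.
\]
Then $\EE(1-aK_\tau(C))^{p/2}\le2\alpha$ for $p=z^2/\Ical(a,\tau)$.
\end{lemma}

\begin{proof}
We first extend Craig's formula to a family of inequalities, and then average over the family.

\paragraph{Step 1.} We claim that for every $v\in[0,1]$,
\begin{equation}\label{eq:family}
 \EE\exp\Big\{-\frac{z^2(1+\beta v)}2\cdot\frac{1+C^2}{1+vC^2}\Big\}\le2\alpha.
\end{equation}
Let $g(w):=e^{-1/(2w)}$, $w_0:=1/((1+\beta)z^2)$ and $w_1:=1/(z^2(1+C^2))$. The variable in \eqref{eq:family} is $g(\lambda w_0+(1-\lambda)w_1)$ with $\lambda=(1+\beta)v/(1+\beta v)\in[0,1]$. By \eqref{eq:alpha} and \eqref{eq:craig}, $g(w_0)\le2\alpha=\EE g(w_1)$. So it suffices to show that $g$ lies below its chord between $w_0$ and $w_1$.

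The function $g$ is convex on $(0,1/4]$ and concave on $[1/4,\infty)$, and $w_0<1/4$. This settles the case $w_1\le1/4$. For $w_1>1/4$ it is enough to check that
\[
 g'(w_1)(w_1-w_0)\ge g(w_1)-g(w_0).
\]
Indeed, concavity then places $g$ below the chord on $[1/4,w_1]$, and convexity extends this to $[w_0,1/4]$. With $d:=(1/w_0-1/w_1)/2$, the condition reads $w_0/w_1\ge(1-e^{-d})/d$. The left side is at least $1/1.56>0.64$. Also $d\ge(1.56\times3.841-4)/2>0.99$, so the right side is less than $0.635$. This proves \eqref{eq:family}.

\paragraph{Step 2.} Put $v_0:=(\tau^2-a\tau)/(1-a\tau)\in[0,\tau^2)$. For every real $t$,
\begin{equation}\label{eq:decomp}
 -\log(1-aK_\tau(t))=\Big[\log\frac{1+vt^2}{1-v}\Big]_{v=v_0}^{v=\tau^2}
 =\int_{v_0}^{\tau^2}(1+\beta v)\,\frac{1+t^2}{1+vt^2}\,\pi(dv),
\end{equation}
where $\pi(dv):=dv/((1-v)(1+\beta v))$. Let $M$ be the mass of $\pi$ on $[v_0,\tau^2]$. Jensen's inequality for $\pi/M$, followed by \eqref{eq:family}, gives $\EE(1-aK_\tau(C))^{z^2/(2M)}\le2\alpha$.

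It remains to show that $M\ge\Ical(a,\tau)$. Taking $t^2=\beta$ in \eqref{eq:decomp} gives $(1+\beta)M=-\log(1-x)$ with $x=(1+\beta)a/(1/\tau+\beta\tau)$. The inequality $-\log(1-x)\ge(1/x-1/2)^{-1}$ completes the proof.
\end{proof}

The second lemma describes what happens when a pair of laws is moved away from the centre while its slope is held fixed.

\begin{lemma}\label{lem:slide}
Let $a>0$, $m\ge0$, $0\le\xi\le1/2$ and $m':=m+\xi a$, with $m'+a<1$. Put $\eta:=(\xi-1/4)_+$. Let $\tau$ be the slope of the pair with means $m\pm a$. Consider the new pair that has slope $\tau$ and lower mean $m'-a$, and write its upper mean as $m'-a+2a'$. Then:
\begin{enumerate}
\item[(a)] $a'\le a$;
\item[(b)] $\Ical(a',\tau)\ge a^2(1-0.472\,\eta)$;
\item[(c)] half the log-likelihood ratio of the new pair equals that of the old pair minus a constant $s$, and $s\ge a^2(0.2376+0.889\,\eta)$ when $\xi\ge1/4$.
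\end{enumerate}
\end{lemma}

\begin{proof}
We will twice use the following bound, obtained by maximizing a quadratic in $x$:
\begin{equation}\label{eq:quad}
 1+\chi x^2-(1-Rx)^2\le(1-\chi/R^2)^{-1}\qquad(0\le\chi<R^2,\ x\in\RR).
\end{equation}

\paragraph{Part (a).} Let $q:=m-a$ and $q':=m'-a$. Let $a(x)$ be half the gap between the means of the pair with slope $\tau$ and lower mean $x$. By \eqref{eq:pair}, $(1-x^2)/a(x)-2x=\tau+1/\tau$ does not depend on $x$. Therefore
\begin{equation}\label{eq:ax}
 \frac{a(x)}{1-x^2}=\frac{a}{1-q^2+2a(x-q)}.
\end{equation}
At $x=q'$ this gives $a/a'=1+\kappa$, where $\kappa:=(m'^2-m^2)/(1-q'^2)\ge0$.

\paragraph{Part (b).} By \eqref{eq:pair}, $a/\tau+\beta a\tau=1+a^2-m^2-(1-\beta)a\tau\le1-m^2+\beta a^2$. With $\nu:=m'/a$, it follows that
\begin{align*}
 \frac{a^2}{\Ical(a',\tau)}&\le(1+\kappa)(1-m^2+\beta a^2)-0.78a^2\\
 &=1+m'^2-2m^2-0.22a^2+\kappa(q'^2-m^2+\beta a^2)\\
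 &=1+a^2\Big[2\xi^2-(\nu-2\xi)^2-0.22+\kappa\big(1.56-\xi^2-2(1-\xi)\nu\big)\Big].
\end{align*}
Since $1-q'^2\ge(m'+a)^2-(m'-a)^2=4am'$, we have $0\le\kappa\le\nu/4$. Maximizing over $\nu$, the term containing $\kappa$ is at most
\[
 \frac{(1.56-\xi^2)^2}{32(1-\xi)}\le0.08+0.06\,\xi.
\]
To check the last inequality, clear the denominator and use $\xi^4\le\xi^2/4$. The difference of the two sides is then at least $0.1264-0.64\xi+0.95\xi^2$, which has negative discriminant. We have shown that
\[
 \frac{a^2}{\Ical(a',\tau)}\le1+a^2\big[\chi-(\nu-2\xi)^2\big],\qquad
 \chi:=2\xi^2+0.06\xi-0.14=(\xi-\tfrac14)(2\xi+0.56).
\]
If the bracket is nonpositive, as it is whenever $\xi\le1/4$, we are done. Otherwise replace $a$ by its upper bound $x:=1/(1+\nu)$ and put $R:=1+2\xi\ge1.5$. Then $x(\nu-2\xi)=1-Rx$, so \eqref{eq:quad} gives $\Ical(a',\tau)\ge a^2(1-\chi/R^2)$. Finally,
\[
 \frac{\chi}{R^2}=\eta\,\frac{R-0.44}{R^2}\le\eta\,\frac{1.06}{2.25}\le0.472\,\eta.
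\]

\paragraph{Part (c).} For the pair with lower mean $x=\tanh u$, half the log-likelihood ratio is $hy-\frac12\log(\cosh(u+2h)/\cosh u)$. The subtracted term has derivative $a(x)$ in $u$. By \eqref{eq:ax} and Jensen's inequality,
\[
 s=\int_q^{q'}\frac{a(x)}{1-x^2}\,dx\ge\frac{\xi a^2}{1-q^2+\xi a^2}.
\]
Now put $R:=2+\xi$, so that $q<1-Ra$. If $Ra\ge1$, then $q^2\ge(1-Ra)^2$, and \eqref{eq:quad} bounds the denominator by $(1-\xi/R^2)^{-1}$. If $Ra<1$, the denominator is at most $1+\xi/R^2$, so the same bound holds. Hence $s/a^2\ge\xi-\xi^2/(2+\xi)^2$. This function is concave on $[1/4,1/2]$, with endpoint values $1/4-1/81>0.2376$ and $0.46>0.2376+0.889/4$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Assume $\delta<1$ and write $z=z_\alpha$. There are four steps. We prove validity, reduce the length bound to a statement about tests, and then verify that statement in cases (ii) and (i).

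\paragraph{Step 1: Validity.} The variable $\mathsf p(\theta^\star)$ is a randomized probability integral transform, so it is uniform on $[0,1]$. If $\theta^\star<\underline\theta$ then $\mathsf p(\theta^\star)\le\alpha$, and if $\theta^\star>\overline\theta$ then $\mathsf p(\theta^\star)\ge1-\alpha$. Each of the latter events has probability $\alpha$. Also $\underline\theta\le\overline\theta$, since no $\theta$ can satisfy both inequalities.

\paragraph{Step 2: Reduction to tests.} Fix the values of $t=T(Y)$ and $W$, and put $\gamma=\gamma(t)$ and $k=k(t)$. By the definition of $T$, we have $\mathsf p(\theta)=P_\theta\phi$ for
\[
 \phi:=\mathbf 1\{\Lambda_\gamma>k\}+W\,\mathbf 1\{\Lambda_\gamma=k\}.
\]
This function is nondecreasing in each $y_i$. Its expectation under a product law is therefore nondecreasing in each coordinate mean, and in particular $\mathsf p$ is nondecreasing. For $|c|\le1-\delta$, define
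\[
 \alpha_-(c):=P_{c-\delta}\,\phi,\qquad\alpha_+(c):=P_{c+\delta}(1-\phi).
\]
If $\overline\theta-\underline\theta>2\delta$, then both quantities exceed $\alpha$ at the midpoint of $[\underline\theta,\overline\theta]$. So it suffices to prove that
\begin{equation}\label{eq:goal}
 \min\{\alpha_-(c),\alpha_+(c)\}\le\alpha\qquad\text{for all }|c|\le1-\delta.
\end{equation}
Each pair $P_{c\pm\delta}$ has $a_i=r_i\delta$, and hence $\sum_ia_i^2=z^2$.

\paragraph{Step 3: Equal budgets.} Every $\Lambda_c$ is a strictly increasing affine function of $\sum_iy_i$. Thus $\phi$ is a threshold test for every pair $P_{c\pm\delta}$, and Theorem~\ref{thm:test} gives \eqref{eq:goal}.

\paragraph{Step 4: Arbitrary budgets.} Replacing $\phi(y)$ by $1-\phi(-y)$ and $(t,\gamma,k,c)$ by their negatives interchanges the two errors. We may therefore assume that $c\ge\gamma$.

If $k\le-\log2$, Theorem~\ref{thm:test} for $P_{\gamma\pm\delta}$ gives $\alpha_+(c)\le\alpha_+(\gamma)\le2\alpha e^k\le\alpha$. If $k>\log2$, then \eqref{eq:path} forces $\gamma=1-\delta=c$, and Theorem~\ref{thm:test} applies directly. We are left with $-\log2<k\le\log2$, in which case $\gamma\ge0$. Put $\xi:=(c-\gamma)/\delta$ and $\eta:=(\xi-1/4)_+$.

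Suppose first that $\xi\le1/2$. Apply Lemma~\ref{lem:slide} in each coordinate, with $a=r_i\delta$, $m=r_i\gamma$ and $m'=r_ic$. This produces a new pair of product laws. Its lower law is $P_{c-\delta}$. By part (a), the means of its upper law are at most those of $P_{c+\delta}$, so the error of $\phi$ under that law is at least $\alpha_+(c)$. By part (c), $\phi$ is a threshold test for the new pair at $k-S$, where $S:=\sum_is_i$. By part (b), the exponents $p_i$ of Lemma~\ref{lem:info} satisfy $\sum_i1/p_i\ge1-0.472\eta$. Lemma~\ref{lem:holder} and \eqref{eq:alpha} now give
\begin{equation}\label{eq:master}
 e^{k-S}\alpha_-(c)+e^{S-k}\alpha_+(c)\le(2\alpha)^{1-0.472\eta}\le2\alpha\,e^{0.369\,\eta z^2}.
\end{equation}
Thus \eqref{eq:goal} holds provided that $\log\cosh(S-k)\ge0.369\,\eta z^2$. This is trivial when $\xi\le1/4$. For $1/4<\xi\le1/2$, part (c) and $z^2>3.841$ give
\[
 S-k\ge(0.2376+0.889\,\eta)z^2-\log2\ge0.219+0.889\,\eta z^2.
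\]
The minimum of $\log\cosh w-0.42w$, attained at $\tanh w=0.42$, exceeds $-0.0915$. Hence
\[
 \log\cosh(S-k)\ge0.42\,(0.219+0.889\,\eta z^2)-0.0915\ge0.369\,\eta z^2,
\]
as required.

Finally, suppose that $\xi>1/2$. Apply \eqref{eq:master} at the smaller centre $\gamma+\delta/2$, where $\eta=1/4$ and $S\ge0.4598z^2$. By monotonicity,
\[
 \alpha_+(c)\le\alpha_+(\gamma+\delta/2)\le4\alpha\,e^{-(0.4598-0.0923)z^2}\le4\alpha\,e^{-1.41}<\alpha.
\]
This proves \eqref{eq:goal} in all cases, and therefore $U_n-L_n\le\delta$. The claim about the midpoint follows because $\widetilde\mu_n-\delta/2\le L_n$ and $U_n\le\widetilde\mu_n+\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

There are three steps. We reduce to a test based on randomized response, bound its error from below by a Gaussian tail, and solve for $\ell$.

\paragraph{Step 1: Reduction to randomized response.} We recall the argument of \cite{KOV}. Restrict the data to $\{0,1\}$, and let $Q_i(\zeta\mid x)$ be the channel \eqref{eq:nprr}. The privacy constraint places the vector $f_i(\omega,\cdot)$ in the cone spanned by $(e^{\eps_i},1)$ and $(1,e^{\eps_i})$. Hence $f_i(\omega,x)=\sum_{\zeta\in\{0,1\}}Q_i(\zeta\mid x)g_i(\omega,\zeta)$ with $g_i\ge0$. The stochastic matrix $\bigotimes_iQ_i$ is invertible, so $\prod_ig_i(\omega,\zeta_i)$ integrates to one in $\omega$ for each $(\zeta_i)$. The transcript can therefore be simulated from the reports \eqref{eq:nprr}.

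Take $d\in(\ell,1)$ and Bernoulli data with mean $(1\pm d)/2$. Decide for the larger mean when the lower endpoint exceeds $(1-d)/2$. When it does not, the upper endpoint is below $(1+d)/2$. Both errors are thus at most $\alpha$, and so
\begin{equation}\label{eq:overlap}
 \sum_y\min\{P_{-d}(y),P_d(y)\}\le2\alpha.
\end{equation}

\paragraph{Step 2: A Gaussian lower bound.} Let $h_i:=\artanh(r_id)$, $S:=\sum_ih_iY_i$ and $S_i:=S-h_iY_i$. Under $\EE_\lambda$, let the $Y_i$ be independent signs with means $-\tanh(\lambda h_i)$. Define $F(\lambda):=1+\EE_\lambda\sign(S)$, with $\sign(0)=0$. Then $F(0)=1$, $F(\infty)=0$, and $F(1)$ is the left side of \eqref{eq:overlap}.

The derivative of $\EE\sign(S)$ with respect to the mean of $Y_i$ is $\EE J_i(S_i)$, where the function $J_i(s):=\frac12(\sign(s+h_i)-\sign(s-h_i))$ is even and nonnegative. Changing measure to $\EE_0$, under which $S_i$ is symmetric, we obtain
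\[
 -F'(\lambda)=\Big(\prod_j\sech(\lambda h_j)\Big)\sum_ih_i\sech(\lambda h_i)\,\EE_0\big[J_i(S_i)\cosh(\lambda S_i)\big].
\]
So $-F'$ is a probability density on $(0,\infty)$. Put $v:=\sum_ih_i^2+\max_ih_i^2$. Both $\cosh x$ and $e^{x^2/2}\sech x$ are nondecreasing for $x\ge0$, and hence so is $-F'(\lambda)e^{v\lambda^2/2}$. In other words, $-F'$ has a nondecreasing likelihood ratio with respect to the density of $|N|/\sqrt v$, for $N$ standard normal. It is therefore stochastically larger, and $F(1)\ge2\Pb(\sqrt v)$.

\paragraph{Step 3: Solving for the length.} By \eqref{eq:overlap}, Step 2 and the inequality $\artanh x\le x/\sqrt{1-x^2}$,
\[
 z_\alpha^2\le v\le\frac{d^2(V+r_{\max}^2)}{1-r_{\max}^2d^2}.
\]
This rearranges to $d^2\big(V+(1+z_\alpha^2)r_{\max}^2\big)\ge z_\alpha^2$. Letting $d\downarrow\ell$ completes the proof. \qed

\section{Additional results}

\subsection{Why one needs $z_\alpha\ge1$}\label{sec:threshold}

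\begin{proposition}
Fix $\alpha\in(\Pb(1),1/2)$ and a common budget. For all sufficiently large even $n$, no protocol yields an $\alpha$-valid interval of length at most $z_\alpha/\sqrt V$.
\end{proposition}

\begin{proof}
Let $z=z_\alpha\in(0,1)$, and take $n$ so large that $\delta=z/\sqrt V<1$. If such an interval existed, then \eqref{eq:overlap} would hold at $d=\delta$ by continuity. For the pair $P_{\pm\delta}$ we have $a_i=\tau_i=z/\sqrt n$, and every $H_i(t)$ equals the real number $\cos(ht)/\cosh h$. For even $n$, equations \eqref{eq:fourier} and \eqref{eq:beta} therefore show that the left side of \eqref{eq:overlap} is exactly $2\alpha-2\Delta_n(z)$. By the identity in \eqref{eq:series} and $\log c_n=-1/(4n)+O(n^{-2})$,
\[
 \Delta_n(z)=\frac{\varphi(z)(z^3-z)}{4n}+O(n^{-2}).
\]
This is negative for large $n$, a contradiction.
\end{proof}

\subsection{Budgets that react to earlier reports}\label{sec:adaptive}

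Suppose that $r_t$ may depend on earlier reports, but is at least a deterministic $\underline r_t>0$. The analyst can flip $Y_t$ with probability $(1-\underline r_t/r_t)/2$. The resulting signs have conditional means $\underline r_t\theta^\star$, so they are independent, and Theorem~\ref{thm:main} applies with $\underline r_t$ in place of $r_t$. The realized budgets cannot be used in general. They can imitate optional stopping, whose cost is familiar from sequential testing \cite{Farrell}.

\begin{proposition}
Let $\alpha\le0.05$ and $A>0$. There are an $n$ and a rule choosing $r_t\in(0,1/2]$ from earlier reports such that no $\alpha$-valid interval computed from the reports always has length at most $A/\sqrt{\sum_{t\le n}r_t^2}$.
\end{proposition}

\begin{proof}
First consider an infinite stream with all $r_t=1/2$. For $\theta\in(0,1]$, let $G_t^\theta:=\prod_{i\le t}(1+\theta Y_i/2)$ be the likelihood ratio of $P_\theta$ to $P_0$. Fix an integer $M\ge10e^{4A^2+1}$. Let $N_\theta$ be the first time that $G_t^\theta\ge M$, and put $t_\theta:=\lceil16A^2/\theta^2\rceil$. Under $P_\theta$, the process $G_t^\theta$ is a submartingale with mean $(1+\theta^2/4)^t$, and it tends to infinity almost surely. Thus $N_\theta$ is finite, and Doob's inequality gives $P_\theta(N_\theta\le t_\theta)\le0.1$.

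We build disjoint events $B_1,B_2,\dots$, starting with $n_0=0$. Suppose that $B:=B_1\cup\dots\cup B_{j-1}$ is determined by the first $n_{j-1}$ reports and that $P_0(B)<0.4$. Choose $\theta_j$ so small that $P_{\theta_j}(B)\le0.5$ and $t_{\theta_j}\ge n_{j-1}$. Then choose $n_j$ so large that
\[
 B_j:=\{t_{\theta_j}<N_{\theta_j}\le n_j\}\setminus B
\]
has $P_{\theta_j}(B_j)\ge0.3$. This event is determined at time $N_{\theta_j}$, when the likelihood ratio lies in $[M,1.5M]$. Hence $P_0(B_j)\ge0.2/M$. After some number $j_*\le2M$ of steps, the union has $P_0$-probability at least $0.4$.

Set $n:=n_{j_*}$ and choose $\rho>0$ with $(1-\rho)^n\ge0.9$. The rule uses $r_t=1/2$, except that on $B_j$ it switches to $r_t=\rho$ after time $N_{\theta_j}$. This does not change the law of the reports at $\theta=0$. On $B_j$, the likelihood ratio of $\theta_j$ to $0$ is now at least $0.9M$. Moreover $\sum_tr_t^2>4A^2/\theta_j^2$ on $B_j$, so the interval for $\theta$ is shorter than $\theta_j$. If it contains $0$, its upper endpoint is below $\theta_j$. Validity at $\theta_j$ therefore gives
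\[
 P_0(B_j\text{ occurs and the interval contains }0)\le\alpha/(0.9M).
\]
Summing over $j$, the interval misses $0$ with $P_0$-probability at least $0.4-2\alpha/0.9>2\alpha$. This contradicts validity at $0$.
\end{proof}

\end{document}
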